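# On the query complexity of log-concave normalising constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the cost of estimating, to relative error $\varepsilon$, the normalising constant of a smooth, strongly log-concave density on $\mathbb R^d$ with condition number $\kappa$. The bounds hold for all randomised adaptive algorithms, and so for SMC samplers. An algorithm that may query derivatives of any order needs $\tilde\Omega(d\sqrt\kappa/\varepsilon^2)$ queries, provided $\log(d/\varepsilon)\lesssim\kappa\le d^2$ and $d\gtrsim\log^2(d/\varepsilon)$. For fixed $\kappa\ge2$, large $d$ and $\varepsilon$ at least inverse polynomial in $d$, a gradient-free algorithm needs $\Omega(d^2/\varepsilon^2)$ evaluations, and tempering attains this order. The second bound persists if the algorithm is given $o(d/\varepsilon^2)$ exact draws at temperatures fixed in advance. The best earlier lower bound that we know, in either model, is $d^{1-o(1)}\varepsilon^{-2+o(1)}$.

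## 1. Introduction

### 1.1 Background

Let $q_d$ be the standard Gaussian measure on $\mathbb R^d$. Let $\mathcal V(d,\kappa)$ be the set of $\mathcal C^2$ potentials $V$ with
$$V(0)=0,\qquad\nabla V(0)=0,\qquad 0\preccurlyeq\nabla^2V\preccurlyeq(\kappa-1)I_d .$$
The quantity of interest is $Z(V)=\int e^{-V}\,\mathrm dq_d$, the evidence of a model with a Gaussian prior and a log-concave likelihood. It is usually estimated by moving particles through the tempered laws $\pi_\lambda\propto e^{-\lambda V}q_d$, $0\le\lambda\le1$.

Le Fay, Chopin and Vihola (2026), henceforth LCV, bound the cost of doing so with SMC (sequential Monte Carlo). Their Table 4 reports $\tilde{\mathcal O}(d^{5/2}\kappa^4\varepsilon^{-2})$ steps with random-walk Metropolis kernels, and $\tilde{\mathcal O}(d^{3/2}\kappa^{7/2}\varepsilon^{-2})$ steps with Langevin kernels. They compare such rates with the lower bound $d^{1-o(1)}$ of Ge, Lee and Lu (2020), and ascribe the difference to the imperfection of the samples.

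This leaves open whether better kernels, learned preconditioners or surrogate models could remove the whole difference. We show that they cannot.

### 1.2 Values, derivatives and exact draws

We distinguish three kinds of access to $V$.

* A **scalar query** returns one linear functional of $V$, such as a value $V(x)$ or a directional derivative. One step of random-walk Metropolis or of pCN (preconditioned Crank–Nicolson) costs one scalar query.
* A **local query** at $x$ returns any quantity that is the same for two potentials coinciding near $x$. The value, the gradient and the Hessian at $x$ together cost one local query.
* An **exact draw** is an independent sample from $\pi_\lambda$. The temperatures of all draws are fixed in advance.

Queries may be adaptive and randomised, and computation is free. Costs are worst-case counts. An algorithm is *$\varepsilon$-accurate* on a class if its output satisfies $\Pr(|\widehat Z/Z(V)-1|\le\varepsilon)\ge3/4$ for every $V$ in the class.

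### 1.3 Summary of main results

| Access | Lower bound proved here | Upper bound |
|---|---|---|
| Local queries | $\tilde\Omega(d\sqrt\kappa\,\varepsilon^{-2})$, Theorem 3.1 | $\tilde{\mathcal O}((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})\varepsilon^{-2})$, Ge et al. (2020) |
| Scalar queries | $\Omega(d^2\varepsilon^{-2})$, Theorem 3.2 | $\mathcal O(d^2\kappa^2\varepsilon^{-2})$, Proposition 3.3 |
| Exact draws, each with $\mathcal O(d)$ scalar queries | $\Omega(d\,\varepsilon^{-2})$, Theorem 3.2 | $\mathcal O(d\,\varepsilon^{-2}\log^2\kappa)$, Proposition 3.4 |

*Table 1. The first lower bound assumes $\log(d/\varepsilon)\lesssim\kappa\le d^2$ and $d\gtrsim\log^2(d/\varepsilon)$. The other two assume $\kappa\ge2$, large $d$ and $d^{-\mathcal O(1)}\le\varepsilon\le1/2$.*

The last two rows are sharp up to constants when $\kappa$ is fixed. The last row says that order $d/\varepsilon^2$ samples are needed even when they are perfect. The first two rows give the price of imperfection: a further factor $\sqrt\kappa$, up to logarithms, with derivatives, and a further factor $d$ without them. We do not prove that the first row is attained.

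### 1.4 Related work

The closest result is Theorem 5.1 of Ge et al. (2020), which gives the lower bound $d^{1-o(1)}\varepsilon^{-2+o(1)}$ for local queries at constant $\kappa$. It covers smaller values of $\varepsilon$ than our theorems do. It does not grow with $\kappa$, and it does not separate values from gradients. A recent study of annealed importance sampling (arXiv:2612.40430) still uses it as the benchmark. The lower bound in Section 3.2 of LCV concerns one particular estimator. Kolmogorov (2018) treats general Gibbs distributions, for algorithms that see only the energies of their draws.

For convex bodies, Rademacher and Vempala (2008) and Vempala (2026) prove nearly quadratic lower bounds for volume estimation with membership queries. Liu, Peng, Stepin and Tang (2026) prove a nearly cubic one for rounding. Those targets are not smooth.

For producing one sample with gradient queries, Chewi et al. (2023) obtain $\tilde\Omega(\min(\sqrt\kappa\log d,d))$ from Gaussian targets. A Gaussian is determined by one Hessian query, or by $\mathcal O(d^2)$ values, so Gaussians cannot give our bounds. At $\kappa=2$, the number of gradient queries per sample is subpolynomial but superpolylogarithmic in $d$ (OpenAI, 2026; Zhou and Suzuki, 2026).

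Several ingredients of our proofs are borrowed. Summing independent blocks comes from Ge et al. (2020). Local smoothing of a maximum of affine functions comes from Guzmán and Nemirovski (2015). Our random potentials are versions of the perceptron (Gardner, 1988) and of the spherical $p$-spin model (Crisanti and Sommers, 1992). We use planting as in Achlioptas and Coja-Oghlan (2008), and the classical treatment of adaptive linear information under a Gaussian prior (Traub, Wasilkowski and Woźniakowski, 1988). The upper bounds use standard annealing methods (Neal, 2001; Lovász and Vempala, 2006) and are included to establish sharpness.

### 1.5 Organization of the paper

Section 2 lists the facts that we cite, and Section 3 states the results. Section 4 builds the hard instances and derives the lower bounds from a sequence of lemmas. Section 5 gives two applications, and Section 6 concludes. The lemmas and the upper bounds are proved in Appendix A.

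### 1.6 Notation and definitions

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\mathcal B_r(x)$ for a closed ball, and $\varphi$ for the standard normal density. The notations $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\log(d\kappa/\varepsilon)$. A $\pi$-reversible kernel has spectral gap at least $\gamma$ if its norm on the centred functions of $L^2(\pi)$ is at most $1-\gamma$. All algorithms and queries are assumed measurable.

## 2. Known results and assumptions

The following is the latent Gaussian setting of Section 5.3 of LCV.

**Assumption 2.1.** The prior is $\mathcal N(0,\Sigma)$, in any dimension. The potential is $\mathcal C^2$, with $V(0)=0$, $\nabla V(0)=0$ and $0\preccurlyeq\nabla^2V\preccurlyeq\beta I$. A number $D\ge\max(1,\beta\operatorname{Tr}\Sigma)$ is known.

In this setting, $Z$ and $\pi_\lambda$ are defined with $\mathcal N(0,\Sigma)$ in place of $q_d$. The class $\mathcal V(d,\kappa)$ is the case $\Sigma=I_d$, $\beta=\kappa-1$.

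We use four known facts.

**(F1)** If $X\sim q_k$, then $\Pr(|X|\le\sqrt k)\ge1/2$, and Chernoff's bound gives $\Pr(|X|\le r\sqrt k)\le e^{-k(1-r)^2}$ for $0<r<1$. If $R$ is the inner product of two independent uniform unit vectors of $\mathbb R^k$, then $\Pr(R>t)\le e^{-kt^2/2}$ for $t\ge0$ (Ball, 1997).

**(F2)** A trigonometric polynomial $g$ of degree at most $p$ satisfies $\|g'\|_\infty\le p\|g\|_\infty$ (Bernstein's inequality).

**(F3)** Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $\nabla^2U\succcurlyeq I_d$ and $\nabla U(0)=0$. Then $\operatorname{Var}_\pi(g)\le\pi(|\nabla g|^2)$ (Brascamp and Lieb, 1976) and $\operatorname{Var}_\pi(U)\le d$ (Fradelizi, Madiman and Wang, 2016). Integration by parts gives $\pi(|x|^2)\le d$.

**(F4)** Under Assumption 2.1, for each $\lambda\in[0,1]$, the pCN kernel for $\pi_\lambda$, with a step size depending only on $D$, has spectral gap at least $c/D$ (Andrieu, Lee, Power and Wang, 2024, Theorem 54).

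## 3. Main results

### 3.1 Algorithms that use derivatives

**Theorem 3.1.** There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$ and $\ell=\log(d/\varepsilon)$, and assume $d\ge C\ell^2$ and $\kappa\ge C\ell$. If an algorithm makes $N$ local queries and is $\varepsilon$-accurate on $\mathcal V(d,\kappa)$, then
$$N\ \ge\ c\,\frac d{\varepsilon^2}\,\min\left(\frac{\sqrt\kappa}{\ell^{5/2}},\ \frac d{\ell^4}\right).$$

### 3.2 Gradient-free algorithms and exact draws

**Theorem 3.2.** There are universal constants $c,C>0$ with the following property. Let $d\ge C$ and $\kappa\ge2$. Let $A$ be an integer with $1\le A\le d^{1/6}$, and let $d^{-A}\le\varepsilon\le1/2$. Suppose that an algorithm makes $N$ scalar queries and receives $m\ge0$ exact draws at temperatures fixed in advance. If it is $\varepsilon$-accurate on $\mathcal V(d,\kappa)$, then
$$N+d\,m\ \ge\ \frac c{A^{10}}\,\frac{d^2}{\varepsilon^2}.$$

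A value and a gradient amount to $d+1$ scalar queries. For fixed $A$, the theorem therefore also gives $\Omega(d/\varepsilon^2)$ first-order queries, with no loss in the exponents.

**Remark.** The condition number of LCV also involves the ratio of the extreme curvatures of $V$. The change $V\mapsto|x|^2/2+V(\sqrt2x)$ multiplies $Z$ by $2^{-d/2}$ and makes their condition number at most $2\kappa$. Our query bounds thus hold under their convention too.

### 3.3 Upper bounds

**Proposition 3.3.** Under Assumption 2.1, suppose that each $\pi_\lambda$ has a reversible kernel with spectral gap at least $\gamma$. Then annealed importance sampling is $\varepsilon$-accurate with $\mathcal O(D\gamma^{-1}\varepsilon^{-2})$ transitions. With pCN kernels it uses $\mathcal O(D^2\varepsilon^{-2})$ values of $V$.

**Proposition 3.4.** Let $\kappa\ge2$. On $\mathcal V(d,\kappa)$, $\mathcal O(d\,\varepsilon^{-2}\log^2\kappa)$ exact draws at fixed temperatures, with the value of $V$ at each draw, give relative error at most $\varepsilon$ with probability at least $7/8$.

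Both statements hold for all $0<\varepsilon\le1/2$.

## 4. Proof scheme

### 4.1 Overview

Each lower bound uses a random potential whose law depends on one hidden parameter. The potential has so many independent components that $Z$ is almost a deterministic function of this parameter. A relative change $\rho$ in the parameter moves $\log Z$ by about $d\rho$, so an accurate algorithm must detect $\rho\approx\varepsilon/d$.

It remains to bound what one query reveals. For Theorem 3.2, the parameter is the variance of a Gaussian field, and a scalar query yields one Gaussian observation. For Theorem 3.1, the parameter is the intensity of a Poisson family of steep walls, arranged in blocks of dimension about $\sqrt\kappa$. A local query yields $\mathcal O(1)$ observations per block, hence about $d/\sqrt\kappa$ in all. In both cases about $d^2/\varepsilon^2$ observations are needed.

**Lemma 4.1.** Let $0<\varepsilon\le1/2$ and $|\log(z_1/z_0)|\ge5\varepsilon$. Consider two laws for $V$. Suppose that under law $i\in\{0,1\}$, with probability at least $19/20$, we have $V\in\mathcal V(d,\kappa)$ and $|Z(V)/z_i-1|\le\varepsilon$. Then the two laws of the output of an $\varepsilon$-accurate algorithm are at total variation distance at least $2/5$.

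### 4.2 Random walls

Under the assumptions of Theorem 3.1, set
$$b=\sqrt{18\ell},\qquad\Lambda=\min\Big(\frac{\sqrt{\kappa-1}}{2b},\frac d{b^4}\Big),\qquad L=\Lambda b,\qquad\eta=\frac8L,$$
$$k=\lceil\Lambda b^4\rceil,\qquad n=\lfloor d/k\rfloor .$$
Taking $C$ large ensures that $\Lambda\ge4000$, $b\ge10$ and $d\ge320$. We also have $k\le d$, $L\le d$, $4L^2\le\kappa-1$ and $n\Lambda\ge d/(4b^4)$.

For a finite set $\Xi\subset\mathcal B_2(0)\subset\mathbb R^k$, define
$$u_\Xi(x)=\max\Big\{b+(|x|-\sqrt k)_+,\ \max_{a\in\Xi}\langle a,x\rangle\Big\},\qquad F_\Xi=L(u_\Xi-b).$$
Each $a\in\Xi$ places a wall along the hyperplane $\langle a,x\rangle=b$. We smooth $F_\Xi$ in two steps:
$$\tilde F_\Xi(x)=\min_y\{F_\Xi(y)+2L^2|x-y|^2\},\qquad v_\Xi=\tilde F_\Xi*\varrho .$$
Here $\varrho$ is a smooth radial probability density supported in $\mathcal B_{1/(2L)}(0)$.

**Lemma 4.2.** The function $v_\Xi$ belongs to $\mathcal V(k,\kappa)$, vanishes near $0$, is nondecreasing in $\Xi$, and satisfies $F_\Xi-\frac12\le v_\Xi\le F_\Xi+1$. If $\Xi'\subset\Xi$ contains every $a\in\Xi$ with $\langle a,x\rangle\ge u_\Xi(x)-\eta$, then $v_{\Xi'}=v_\Xi$ near $x$.

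Let $\mu$ be the restriction to $\mathcal B_2(0)$ of the measure $\frac L{\varphi(b)}\,\mathcal N(0,I_k/k)$. For $\theta\in(0,1]$, let $\Xi_1,\dots,\Xi_n$ be independent Poisson processes with intensity $\theta\mu$. Split the first $nk$ coordinates of $x\in\mathbb R^d$ into blocks $x^1,\dots,x^n\in\mathbb R^k$, and put
$$V(x)=\sum_{j=1}^nv_{\Xi_j}(x^j).$$
Then $V\in\mathcal V(d,\kappa)$. We write $\mathbb E_\theta$ for expectation under this law.

**Lemma 4.3.** For every $\theta\in(0,1]$, we have $\operatorname{Var}_\theta(Z)\le16\,\varepsilon^2d^{-1}(\mathbb E_\theta Z)^2$.

**Lemma 4.4.** There exist $0<\theta_0<\theta_1\le1$ such that
$$\log\frac{\mathbb E_{\theta_0}Z}{\mathbb E_{\theta_1}Z}\ge5\varepsilon,\qquad\rho:=\frac{\theta_1}{\theta_0}-1\le\frac{C\varepsilon}{n\Lambda}.$$

**Lemma 4.5.** For an algorithm making $N$ local queries, the Kullback–Leibler divergence between the laws of its output under $\theta_0$ and $\theta_1$ is at most $5Nn\rho^2$.

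*Proof of Theorem 3.1.* By Lemmas 4.3 and 4.4 and Chebyshev's inequality, Lemma 4.1 applies with $z_i=\mathbb E_{\theta_i}Z$. Pinsker's inequality and Lemma 4.5 give $5Nn\rho^2\ge8/25$. Hence
$$N\ge\frac{c\,n\Lambda^2}{\varepsilon^2}\ge\frac{c\,d\Lambda}{b^4\varepsilon^2},$$
which is the stated bound. ∎

### 4.3 A random field

Under the assumptions of Theorem 3.2, we may take $\kappa=2$. We may also assume $m\le d/\varepsilon^2\le d^{3A}$, since otherwise there is nothing to prove.

Let $p=32A$. Fix a smooth function $\omega:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For $J\in(\mathbb R^d)^{\otimes p}$, define
$$f(x)=\omega\big(|x|/\sqrt d\big)\,\big(x/|x|\big)^{\otimes p},\qquad V_J(x)=\tfrac14|x|^2-\langle J,f(x)\rangle .$$
Let $R$ be the cosine of the angle between $x$ and $y$. Since $p$ is even,
$$|f(x)|\le1,\qquad0\le\langle f(x),f(y)\rangle\le R^p.\tag{1}$$

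We take $J\sim\mathcal N(0,sI)$ with $s\in\{s_0,s_1\}$, where
$$s_1=c_0\,d/p^5,\qquad s_0=s_1-10\varepsilon ,$$
and $c_0\le1/8$ is a small universal constant. Since $A\le d^{1/6}$, we have $s_1\ge10$ for large $d$.

**Lemma 4.6.** If $c_0$ is small enough, then $V_J\in\mathcal V(d,2)$ with probability at least $1-e^{-d}$.

Put $\nu_\lambda=\mathcal N(0,(1+\lambda/2)^{-1}I_d)$ and
$$W_\lambda=e^{-s\lambda^2/2}\int e^{\lambda\langle J,f\rangle}\,\mathrm d\nu_\lambda ,$$
so that $Z(V_J)=(3/2)^{-d/2}e^{s/2}W_1$.

**Lemma 4.7.** For every $\lambda\in[0,1]$, we have $\mathbb E(W_\lambda-1)^2\le\delta:=2d^{1-8A}$.

Let $\lambda_1,\dots,\lambda_m$ be the temperatures of the draws $X_1,\dots,X_m$. Let $\mathbb P_s$ be the joint law of $(J,X_{1:m})$. Define the *planted law* $\mathbb Q_s$ by first drawing $X_i\sim\nu_{\lambda_i}$ independently, and then
$$J\sim\mathcal N(s\Phi,sI),\qquad\Phi=\sum_{i=1}^m\lambda_if(X_i).$$

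**Lemma 4.8.** We have $\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le1/20$.

**Lemma 4.9.** The Kullback–Leibler divergence between the laws of the output under $\mathbb Q_{s_0}$ and $\mathbb Q_{s_1}$ is at most $50\varepsilon^2(N/s_1^2+2m/s_1)$.

*Proof of Theorem 3.2.* We have $\delta/\varepsilon^2\le2/d$. By Lemmas 4.6 and 4.7, Lemma 4.1 therefore applies with $z_i=(3/2)^{-d/2}e^{s_i/2}$. By Lemma 4.8, the outputs under the two planted laws are at total variation distance at least $3/10$. Pinsker's inequality and Lemma 4.9 give $N+2ms_1\ge c\,s_1^2/\varepsilon^2$. The result follows because $2s_1\le d$. ∎

## 5. Application to latent Gaussian models and samplers

### 5.1 Latent Gaussian models and pCN kernels

The analysis of pCN tempering in LCV involves both $\operatorname{Tr}\Sigma$ and the ambient dimension. For the evidence, the worst case over priors is governed by $D$ alone.

**Corollary 5.1.** Fix an integer $A\ge1$. Let $D$ be large enough in terms of $A$, and let $D^{-A}\le\varepsilon\le1/2$. The number of likelihood evaluations needed for $\varepsilon$-accuracy, in the worst case over the models of Assumption 2.1, is $\Theta(D^2/\varepsilon^2)$. The constants depend only on $A$.

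*Proof.* The upper bound is Proposition 3.3. For the lower bound, take $\Sigma=I_{\lfloor D\rfloor}$ and $\beta=1$, and apply Theorem 3.2 with exponent $2A$. ∎

### 5.2 The cost of an accurate draw

Theorem 3.1 also limits the samplers that could serve as kernels, including those that use Hessians.

**Corollary 5.2.** Let $d$ be large and $C\log d\le\kappa\le d^2/\log^3d$. Suppose that, for every $V\in\mathcal V(d,\kappa)$, a procedure makes $Q$ local queries and returns a point whose law is within total variation distance $c/(d\log^2\kappa)$ of $\pi_1$. Then $Q+1\ge c\sqrt\kappa/\log^{9/2}d$.

*Proof.* Apply Proposition 3.4 with $\varepsilon=1/2$, which uses $m=\mathcal O(d\log^2\kappa)$ draws. Replace each draw by a run of the procedure on $\lambda V\in\mathcal V(d,\kappa)$. For small $c$, the success probability drops by at most $1/8$. The resulting algorithm makes $m(Q+1)$ local queries, and Theorem 3.1 applies to it. ∎

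## 6. Conclusion

### 6.1 Practical recommendations

Consider well-conditioned targets at polynomial accuracy. Without gradients, plain tempering with Metropolis kernels already has the best worst-case order, $d^2/\varepsilon^2$. An emulator or a learned proposal can improve on this order only by using structure beyond smoothness and convexity.

In the same regime, standard SMC in LCV uses order $d/\varepsilon^2$ particles in total over the path. By Theorem 3.2, this count is optimal for a fixed schedule even with perfect kernels, and even with control variates built from the gradient at each particle.

### 6.2 Future work

The rate $d\sqrt\kappa/\varepsilon^2$ corresponds to $d/\varepsilon^2$ draws at a cost of $\sqrt\kappa$ each. This cost is the relaxation time of underdamped Langevin dynamics in units of $\kappa^{-1/2}$ (Cao, Lu and Wang, 2023). We therefore expect Theorem 3.1 to be sharp up to subpolynomial factors for $\kappa\le d^2$, but we have not proved it.

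We also do not know whether the two obstructions multiply, that is, whether gradient-free algorithms need $d^2\sqrt\kappa/\varepsilon^2$ evaluations throughout this range.

## Appendix A. Postponed proofs and technical results

### A.1 Reduction to testing (Lemma 4.1)

Under law $i$, the output lies in $[(1-\varepsilon)^2z_i,(1+\varepsilon)^2z_i]$ with probability at least $\frac34\cdot\frac{19}{20}>\frac7{10}$. The two intervals are disjoint, because $2\log\frac{1+\varepsilon}{1-\varepsilon}<5\varepsilon$ for $0<\varepsilon\le1/2$. The distance is thus at least $\frac7{10}-\frac3{10}$. ∎

### A.2 Lower bound for local queries (Lemmas 4.2–4.5)

*Proof of Lemma 4.2.* The function $F_\Xi$ is convex and $2L$-Lipschitz. Its Moreau envelope $\tilde F_\Xi$ is therefore convex and $2L$-Lipschitz, has a $4L^2$-Lipschitz gradient, and lies between $F_\Xi-\frac12$ and $F_\Xi$. The minimiser $y$ in its definition satisfies $|y-x|\le1/(2L)$.

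Convolution with $\varrho$ gives a smooth function with $0\preccurlyeq\nabla^2v_\Xi\preccurlyeq4L^2I_k$. Jensen's inequality and the Lipschitz bound give $\tilde F_\Xi\le v_\Xi\le\tilde F_\Xi+1$. Both smoothing steps preserve order, so $v_\Xi$ is nondecreasing in $\Xi$.

For $\Xi'$ as in the statement, $u_{\Xi'}(x)=u_\Xi(x)$. If $a\in\Xi\setminus\Xi'$ and $|y-x|\le2/L$, then
$$\langle a,y\rangle<u_\Xi(x)-\eta+4/L=u_{\Xi'}(x)-4/L\le u_{\Xi'}(y).$$
So $F_\Xi=F_{\Xi'}$ on $\mathcal B_{2/L}(x)$, and hence $v_\Xi=v_{\Xi'}$ on $\mathcal B_{1/L}(x)$.

At $x=0$ we may take $\Xi'=\emptyset$. Since $F_\emptyset$ vanishes on $\mathcal B_{\sqrt k}(0)$, the function $v_\Xi$ vanishes near $0$. ∎

By Lemma 4.2, the value $v_\Xi(x)$ depends only on the points of $\Xi$ in
$$H(x)=\{a:\langle a,x\rangle\ge b+(|x|-\sqrt k)_+-\eta\}.$$

**Lemma A.1.** Let $x,y\in\mathbb R^k$ be nonzero.

1. If $u\ge b+(|x|-\sqrt k)_+$, then $\mu\{a:u-\eta\le\langle a,x\rangle\le u\}\le9$.
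2. We have $\mu(H(x))\le2\Lambda$. If $|x|\le\sqrt k$, then $\mu\{a:\langle a,x\rangle>b\}\le\Lambda$.
3. If $\langle x,y\rangle\le\frac12|x||y|$, then $\mu(H(x)\cap H(y))\le3\varepsilon^2/d^2$.
4. If $|x|\ge(1-b^{-2})\sqrt k$, then $\mu\{a:\langle a,x\rangle\ge b+1/b\}\ge\Lambda/250$.

*Proof.* Under $\mathcal N(0,I_k/k)$, the variable $G_x=\sqrt k\langle a,x\rangle/|x|$ is standard normal. Note that $b\eta=8/\Lambda\le1/500$.

(1) Put $t=(u-\eta)\sqrt k/|x|$. We claim that $t\ge b-\eta$. This is clear if $|x|\le\sqrt k$. Otherwise, since $\sqrt k\ge b$,
$$t\ge\sqrt k-(\sqrt k-b+\eta)\sqrt k/|x|\ge b-\eta .$$
On the slab, $G_x$ lies in an interval that starts at $t$ and has length $\eta t/(u-\eta)\le\eta t/(b-\eta)$. As $t\varphi(t)$ decreases on $[1,\infty)$, the mass is at most
$$\frac L{\varphi(b)}\,\frac{\eta\,t\varphi(t)}{b-\eta}\le8\,\frac{\varphi(b-\eta)}{\varphi(b)}\le8e^{b\eta}\le9 .$$

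(2) The claim above shows that $H(x)\subset\{G_x\ge b-\eta\}$. Mills' inequality gives $\mu\{G_x\ge b\}\le L/b=\Lambda$. Part (1), applied at radius $\sqrt k$, gives $\mu\{b-\eta\le G_x\le b\}\le9$. Both assertions follow.

(3) The variance of $G_x+G_y$ is at most $3$. The mass is therefore at most
$$\frac L{\varphi(b)}\,e^{-2(b-\eta)^2/3}\le3Le^{-b^2/6}=3L(\varepsilon/d)^3\le3\varepsilon^2/d^2 .$$

(4) If $G_x\in[b+3/b,\,b+4/b]$, then $\langle a,x\rangle\ge(b+3/b)(1-b^{-2})\ge b+1/b$. This event has probability at least $\varphi(b+4/b)/b\ge e^{-5}\varphi(b)/b$. On it, the component of $a$ along $x$ has norm at most $1$. The orthogonal component is independent, and by Markov's inequality its squared norm is at most $3$ with probability at least $2/3$. So the mass inside $\mathcal B_2(0)$ is at least $\frac23e^{-5}\Lambda\ge\Lambda/250$. ∎

*Proof of Lemma 4.3.* Consider one block. Write $Y_x=e^{-v_\Xi(x)}$ and $z=\int Y_x\,q_k(\mathrm dx)$.

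Fix $x,y$ and let $S=H(x)\cap H(y)$. Let $Y_x^\circ$ and $Y_y^\circ$ be the values obtained after deleting the points of $\Xi$ in $S$. They depend on disjoint regions, so they are independent of each other and of $\Xi\cap S$. Monotonicity gives $Y_x\le Y_x^\circ$, with equality when $\Xi\cap S=\emptyset$. Hence $\mathbb EY_x\ge e^{-\mu(S)}\mathbb EY_x^\circ$, and likewise for $y$. It follows that
$$\mathbb E[Y_xY_y]\le\mathbb EY_x^\circ\,\mathbb EY_y^\circ\le e^{2\mu(S)}\,\mathbb EY_x\,\mathbb EY_y .$$

The function $x\mapsto\mathbb EY_x$ is radial. Under the probability measure proportional to $\mathbb EY_x\,\mathbb EY_y\,q_k(\mathrm dx)q_k(\mathrm dy)$, the directions of $x$ and $y$ are thus independent and uniform. By Lemma A.1(2)–(3) and (F1),
$$\frac{\mathbb Ez^2}{(\mathbb Ez)^2}\le e^{6\varepsilon^2/d^2}+e^{4\Lambda-k/8}\le1+\frac{8\varepsilon^2}{d^2}.$$
Here we used $k/8-4\Lambda\ge\Lambda(b^4/8-4)\ge2\ell$.

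Finally, $Z$ is a product of $n\le d$ independent copies of $z$. Its relative variance is at most $e^{8\varepsilon^2/d}-1\le16\varepsilon^2/d$. ∎

*Proof of Lemma 4.4.* Let $\psi(\theta)=-\log\mathbb E_\theta z$, so that $\log\mathbb E_\theta Z=-n\psi(\theta)$.

If $|x|\le\sqrt k$, Lemma A.1(2) shows that $F_\Xi(x)=0$ with probability at least $e^{-\theta\Lambda}$. By Lemma 4.2 and (F1),
$$\psi(\theta)\le\theta\Lambda+1+\log2\le\theta\Lambda+2 .$$

Now let $\theta=1$. If $|x|\ge(1-b^{-2})\sqrt k$, Lemma A.1(4) shows that $F_\Xi(x)\ge\Lambda$ except with probability $e^{-\Lambda/250}$. By (F1), the remaining $x$ have $q_k$-mass at most $e^{-k/b^4}\le e^{-\Lambda}$. Thus $\mathbb E_1z\le3e^{1/2}e^{-\Lambda/250}$, and $\psi(1)\ge\Lambda/250-2$.

Since $\Lambda\ge4000$, these bounds give $\psi(1)-\psi(10^{-3})\ge\Lambda/500$. Divide $[10^{-3},1]$ into $M=\lfloor n\Lambda/(2500\varepsilon)\rfloor\ge3$ equal intervals. On one of them, say $[\theta_0,\theta_1]$, the function $n\psi$ increases by at least $n\Lambda/(500M)\ge5\varepsilon$. Moreover $\rho\le1000/M\le C\varepsilon/(n\Lambda)$. ∎

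*Proof of Lemma 4.5.* We give the algorithm more information than it asks for. For each block we maintain an explored region $E$, initially empty, in which all points of $\Xi$ have been revealed.

Let $x$ be the component of the current query in a given block. If $x=0$, we reveal nothing in that block. Otherwise we perform two steps.

1. Reveal the point $a^*$ of $\Xi\setminus E$ that maximises $\langle a,x\rangle$, and add the half-space $\{a:\langle a,x\rangle\ge\langle a^*,x\rangle\}$ to $E$. If $\Xi\setminus E$ is empty, reveal this fact and set $E=\mathbb R^k$.
2. The revealed points now determine $u=u_\Xi(x)$. Reveal all points of $\Xi$ in the slab $\{a:u-\eta\le\langle a,x\rangle\le u\}$, and add the slab to $E$.

By Lemma 4.2, the potential built from the revealed points agrees with $V$ near the query. The answer is therefore a function of the revealed data, and this function does not involve $\theta$.

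The following property holds after every step: given the revealed data and the algorithm's random seed, the unexplored parts of the blocks are independent Poisson processes, with intensity $\theta\mu$ restricted to the complements of the explored regions. Step 2 preserves it by independence over disjoint sets. Step 1 preserves it by Mecke's formula.

To be explicit about step 1, let $\mu'$ be the restriction of $\mu$ to the complement of $E$. Let $\tau(a)=\mu'\{a':\langle a',x\rangle>\langle a,x\rangle\}$. Hyperplanes are $\mu$-null, so $a^*$ has density $\theta e^{-\theta\tau(a)}$ with respect to $\mu'$, and the points below it form a Poisson process.

The likelihood ratio in step 1 thus depends only on $\tau(a^*)$. This is an exponential variable of rate $\theta$, censored at the total mass of $\mu'$. The conditional divergence of step 1 is therefore at most
$$\mathrm{KL}\big(\mathrm{Exp}(\theta_0)\,\|\,\mathrm{Exp}(\theta_1)\big)=\rho-\log(1+\rho)\le\rho^2/2 .$$

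Step 2 observes a Poisson process on a set determined by the past. By Lemma A.1(1), this set has $\mu$-mass $w\le9$. The conditional divergence is $w\theta_0(\rho-\log(1+\rho))\le9\rho^2/2$.

The chain rule over $N$ queries and $n$ blocks, followed by data processing, gives the result. ∎

### A.3 Lower bound for scalar queries and exact draws (Lemmas 4.6–4.9)

*Proof of Lemma 4.6.* Let $B=\max_{|y|=1}|\langle J,y^{\otimes p}\rangle|$. On each great circle, $y\mapsto\langle J,y^{\otimes p}\rangle$ is a trigonometric polynomial of degree at most $p$. By (F2), it is $pB$-Lipschitz for the geodesic distance.

Hence $B$ is at most twice the maximum over a net of mesh $1/(2p)$. There is such a net with at most $(Cp)^d$ points, and the value at each point has law $\mathcal N(0,s)$. A union bound gives $B\le C\sqrt{sd\log p}$ with probability at least $1-e^{-d}$.

Every line lies in a plane through the origin. In polar coordinates $(r,\alpha)$ on that plane, $h=\langle J,f\rangle$ equals $\omega(r/\sqrt d)\,g(\alpha)$, where $|g|\le B$, $|g'|\le pB$ and $|g''|\le p^2B$. In the polar frame, the Hessian of $h$ has entries
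$$h_{rr},\qquad\frac{h_{r\alpha}}r-\frac{h_\alpha}{r^2},\qquad\frac{h_{\alpha\alpha}}{r^2}+\frac{h_r}r .$$
Since $r\ge\sqrt d/4$ on the support of $h$, we obtain
$$\|\nabla^2h\|\le Cp^2B/d\le C\sqrt{sp^5/d}\le C\sqrt{c_0}$$
everywhere. For small $c_0$ this is at most $1/2$, so $0\preccurlyeq\nabla^2V_J\preccurlyeq I_d$. Near the origin, $V_J=|x|^2/4$. ∎

*Proof of Lemma 4.7.* Let $R$ be as in (F1), in dimension $d$. We first show that
$$\zeta:=s\,\mathbb E\big[R^pe^{sR^p}\big]\le d^{1-8A}=\delta/2.\tag{2}$$
Recall that $s\le d/8$. On $\{|R|\le d^{-1/4}\}$, the integrand is at most $2d^{-8A}$. On the complement, it is at most $e^{dR^2/8}\le e^{dR^2/4}e^{-\sqrt d/8}$. By (F1), $\mathbb Ee^{dR^2/4}\le3$. For large $d$ we have $e^{-\sqrt d/8}\le d^{-8A}$, because $A\le d^{1/6}$. So $\zeta\le\frac58d^{1-8A}$, which proves (2).

Integrating over $J$ and using (1),
$$\mathbb EW_\lambda^2\le\mathbb Ee^{sR^p}\le1+\zeta .$$
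By (F1) with $r=\sqrt{3/8}$,
$$\mathbb EW_\lambda\ge\nu_\lambda\big(|x|\ge\sqrt d/2\big)\ge1-e^{-d/8}.$$
Hence $\mathbb E(W_\lambda-1)^2\le\zeta+2e^{-d/8}\le\delta$. ∎

*Proof of Lemma 4.8.* With respect to $\mathcal N(0,sI)\otimes\bigotimes_i\nu_{\lambda_i}$, the laws $\mathbb P_s$ and $\mathbb Q_s$ have densities
$$e^{\langle J,\Phi\rangle}\prod_i\frac{e^{-s\lambda_i^2/2}}{W_{\lambda_i}}\qquad\text{and}\qquad e^{\langle J,\Phi\rangle-s|\Phi|^2/2}.$$
Put $O_{ij}=s\langle f(X_i),f(X_j)\rangle\ge0$. By (1),
$$\frac{\mathrm d\mathbb Q_s}{\mathrm d\mathbb P_s}\ge\prod_iW_{\lambda_i}\prod_{i<j}e^{-O_{ij}}.$$
For nonnegative numbers $t_i$, we have $(1-\prod t_i)_+\le\sum(1-t_i)_+$. Taking expectations under $\mathbb P_s$ gives
$$\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le\sum_i\mathbb E|W_{\lambda_i}-1|+\sum_{i<j}\mathbb E\min(1,O_{ij}).$$

The first sum is at most $m\sqrt\delta$. For the second, the event $\min(W_{\lambda_i},W_{\lambda_j})<1/2$ has probability at most $8\delta$. On its complement, bound $1/(W_{\lambda_i}W_{\lambda_j})$ by $4$ in the density of $(J,X_i,X_j)$, and integrate over $J$. By (1), the contribution of the complement is at most $4\zeta\le2\delta$.

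The distance is therefore at most $m\sqrt\delta+5m^2\delta$. Since $m^2\delta\le2/d$, this is below $1/20$ for large $d$. ∎

*Proof of Lemma 4.9.* Give the algorithm all its draws at the start. Their planted law does not depend on $s$, so we may condition on them and on the random seed.

The answer to a scalar query is a known affine function of $J$. By Gram–Schmidt, the queries amount to observing $\langle J,e_1\rangle,\langle J,e_2\rangle,\dots$ for at most $N$ orthonormal vectors. Each vector is determined by the earlier answers, through a rule that does not involve $s$. Given the past, $\langle J,e_i\rangle$ has law $\mathcal N(s\langle\Phi,e_i\rangle,s)$.

Put $\Delta=s_1-s_0=10\varepsilon\le s_1/2$. The conditional divergence of the $i$-th observation is
$$\frac12\Big(\frac{s_0}{s_1}-1-\log\frac{s_0}{s_1}\Big)+\frac{\Delta^2\langle\Phi,e_i\rangle^2}{2s_1}\ \le\ \frac{\Delta^2}{2s_1^2}+\frac{\Delta^2\langle\Phi,e_i\rangle^2}{2s_1}.$$
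Bessel's inequality gives $\sum_i\langle\Phi,e_i\rangle^2\le|\Phi|^2$. By (1) and (2), $\mathbb E|\Phi|^2\le m+m^2\,\mathbb ER^p\le2m$. The chain rule completes the proof. ∎

### A.4 Upper bounds (Propositions 3.3 and 3.4)

Write $\mathcal L(\lambda)=\log Z(\lambda V)$ for $\lambda\ge0$. This function is convex and nonincreasing, with $\mathcal L''(\lambda)=\operatorname{Var}_{\pi_\lambda}(V)$. For $\tau>0$,
$$\log\{1+\chi^2(\pi_{\lambda+\tau}\mid\pi_\lambda)\}=\mathcal L(\lambda+2\tau)-2\mathcal L(\lambda+\tau)+\mathcal L(\lambda).\tag{3}$$

*Proof of Proposition 3.3.* Let $T=\lceil107D/\gamma\rceil$. In this proof, $\pi_j$ denotes the law at temperature $j/T$, and $K_j$ its kernel. One run draws $X_0\sim\pi_0$ and $X_j\sim K_j(X_{j-1},\cdot)$, and returns $w=\prod_{j<T}e^{-V(X_j)/T}$. Invariance gives $\mathbb Ew=Z$.

Let $G_j=\mathrm d\pi_{j+1}/\mathrm d\pi_j$ and $\chi_j^2=\operatorname{Var}_{\pi_j}(G_j)$. We have $V\ge0$ and $\pi_j(V)\le\pi_0(V)\le D/2$. Jensen's inequality then gives $G_j\le\bar G:=e^{D/(2T)}$.

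Summing (3) telescopes to $\sum_j\log(1+\chi_j^2)\le-\mathcal L(1/T)\le D/(2T)$. Hence
$$\sum_j\chi_j^2\le D/T\le\gamma/107,\qquad(1-\gamma)\bar G^{3/2}\le1-\gamma/2 .$$

Define $g_0=1$ and $g_{j+1}=K_{j+1}(G_jg_j)$. By reversibility and induction, for bounded $h$,
$$\mathbb E\Big[h(X_j)\prod_{i<j}G_i(X_i)^2\Big]=\pi_j(g_jh).$$
Let $a_j$ and $r_j$ be the mean and the standard deviation of $g_j$ under $\pi_j$. Then $a_T=\mathbb Ew^2/Z^2$.

We have $a_{j+1}=\pi_j(G_j^2g_j)$ and $|G_j^2-1|\le3|G_j-1|$. Cauchy–Schwarz gives
$$a_{j+1}\le(1+\chi_j^2)a_j+3\chi_jr_j .$$
Next, write $G_jg_j-a_j=G_j(g_j-a_j)+a_j(G_j-1)$. The spectral gap gives
$$r_{j+1}\le(1-\gamma)\big(\bar G^{3/2}r_j+\bar G^{1/2}\chi_ja_j\big)\le(1-\gamma/2)r_j+\chi_ja_j .$$
With $y_j=a_j^2+r_j^2$, these two inequalities imply
$$y_{j+1}\le(1+9\chi_j^2)y_j+14\chi_ja_jr_j-\tfrac\gamma2r_j^2\le\Big(1+\frac{107\chi_j^2}\gamma\Big)y_j .$$
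Therefore $y_T\le e$, and $\operatorname{Var}(w)\le Z^2$. By Chebyshev's inequality, the average of $\lceil4/\varepsilon^2\rceil$ independent runs is $\varepsilon$-accurate. The claim about pCN follows from (F4). ∎

*Proof of Proposition 3.4.* Put $\beta=\kappa-1$. Under $\pi_\lambda$, for any $\lambda\ge0$, (F3) bounds the standard deviations of $V$, $|x|^2/2$ and $|x|^2/2+\lambda V$ by $\beta\sqrt d$, $\sqrt d$ and $\sqrt d$ respectively. The standard deviation of $\lambda V$ is thus at most $2\sqrt d$, and
$$\mathcal L''(\lambda)\le\frac{9d}{(\lambda+1/\beta)^2}.$$

Take $T=\lceil12\sqrt d\log\kappa\rceil$ and $\lambda_j=(\kappa^{j/T}-1)/\beta$ for $0\le j\le T$. Then $\lambda_{j+1}-\lambda_j\le(\lambda_j+1/\beta)/(6\sqrt d)$. By (3), each step has $\chi^2$-divergence at most $e^{1/4}-1\le1$.

Estimate each ratio of successive normalising constants by an average over $M=\lceil16T/\varepsilon^2\rceil$ independent draws. The product of these averages is unbiased, and its relative variance is at most $(1+1/M)^T-1\le\varepsilon^2/8$. Chebyshev's inequality concludes, with $TM=\mathcal O(d\,\varepsilon^{-2}\log^2\kappa)$ draws. ∎
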